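# Soft Consensus Costs Width: Spurious Valleys of Multiple Paths with a Shared Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with multiple paths trains several feature maps on the same data through one shared projection. The paths are expected to help each other out of local optima and to reach a reliable "soft consensus". We ask how wide the latent layer must be for this objective to have no spurious valleys. For one path with one hidden layer and $N$ samples, width $N$ is known to suffice. We determine the worst-case answer for $K$ such paths, a shared linear projection with $C$ outputs, and the squared loss. For sigmoid, tanh, softplus, SiLU and GELU, the critical width is $(1-o(1))KN$. Just below it there are non-global local minima with positive definite Hessian at which all paths compute the same function. For ReLU and $C\le N$, the critical width is $\Theta(N\min\{K,C^2\})$. Thus the cost of additional ReLU paths saturates at the square of the output dimension. The saturation follows from Helly's theorem, and a rigid construction on a complete bipartite graph shows that the square is necessary.

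## 1 Introduction

Federated learning trains a common model on data that remain with their owners [2]. When these data are heterogeneous, local and global models come to prefer different features. Many methods resolve the conflict by pulling the local model towards the global one.

Huang et al. [1] call this *hard consensus* and propose an alternative, FedMP. Each client trains two feature maps, called paths, on the same samples and labels. The paths are coupled only through a shared trainable projection. Two intuitions support the design: several paths should be less easily trapped than one, and a result on which different paths agree should be reliable. The analysis in [1] bounds gradient norms, so it addresses neither intuition.

Both can be tested on the loss landscape. An ordinary one-hidden-layer network has no spurious valleys once its width reaches the number of samples [3]. Adding paths adds no data and does not change the best attainable fit, since all paths can copy one optimal feature map. This suggests the following question.

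> *How wide must the latent layer be so that $K$ paths with a shared projection cannot trap one another?*

We find that the required width grows with $K$, in a way that depends on the activation. Our contributions are as follows:

- For the common smooth activations, the critical width is $K(N-O(\log N))$. The two paths of FedMP therefore asymptotically double it, whatever the path balancing parameter.
- The minima that give this lower bound are nondegenerate, and their paths agree on every possible input. A single network of the same width has no spurious valley.
- For ReLU, width $(C+1)^2N+C+1$ suffices for any number of paths.
- This bound has the right order. The ReLU critical width is $\Theta(N\min\{K,C^2,N^2\})$, with absolute constants.

## 2 Methodology

Section 2.1 states the problem. The remaining subsections describe the three mechanisms behind the results.

### 2.1 Problem Description and Motivation

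Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R^C$, $i\in[N]$, be the samples, and let $Y\in\mathbb R^{C\times N}$ be the label matrix. For a continuous activation $\sigma$, a neuron with parameter $\omega=(w,b)\in\mathbb R^{d+1}$ has the feature vector
$$s(\omega)=\big(\sigma(w\cdot x_i+b)\big)_{i\in[N]}\in\mathbb R^N .$$
Path $k\in[K]$ has its own neurons $\omega_{k1},\dots,\omega_{km}$. The projection has columns $a_1,\dots,a_m\in\mathbb R^C$ and is shared by all paths. With $\theta$ denoting all parameters, the outputs and the loss are
$$O_k=\sum_{j=1}^m a_j\,s(\omega_{kj})^\top,\qquad \mathcal L(\theta)=\frac12\sum_{k=1}^K\gamma_k\|O_k-Y\|_F^2. \tag{1}$$
The weights $\gamma_k>0$ are arbitrary and fixed. Up to normalization, the case $K=2$, $(\gamma_1,\gamma_2)=(1,\gamma)$ is the objective in [1, Eq. (2)], specialized to one-layer paths, a linear projection and the squared loss.

**Definition 1.** *(Spurious valley [4]). A spurious valley is a connected component of a set $\{\mathcal L<c\}$ on which the infimum of $\mathcal L$ exceeds its global infimum.*

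Such a component is open. A continuous non-increasing trajectory that starts in it never leaves it.

**Definition 2.** *(Critical width). The critical width $m_\sigma(N,K,C)$ is the least $m_0\ge1$ such that (1) has no spurious valley for any width $m\ge m_0$ and any data set of at most $N$ samples, in any input dimension.*

**Motivation** A wide single network can descend because it has a redundant neuron, which can be switched off and reused. With several paths, a column of the projection that is redundant for one path may be needed by another. The critical width measures how many columns the paths can hold in place together.

### 2.2 Smooth Paths with Parked Neurons

Divide the columns among the paths. Each path puts distinct features on its own columns and parks all its other neurons at one common parameter. Every path then has many duplicate neurons, but no column is redundant for all paths at once. We show that $O(\log N)$ samples suffice to hold all of these neurons in place.

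### 2.3 ReLU Paths with a Common Spare Direction

A ReLU path can rescale its own neurons, and so can reproduce its output with at most $NC$ of them. Its idle neurons can then compensate for a change of the projection, provided the opposite change lies in the cone of their columns. At width about $NC^2$, any $C+1$ of these cones have a common interior point. Helly's theorem then gives one direction that is available to every path.

### 2.4 Rigid Assignments

The ReLU lower bounds reduce to the following finite object.

**Definition 3.** *(Assignment system). An assignment system consists of columns $\bar a_1,\dots,\bar a_m\in\mathbb R^C$, targets $y_1,\dots,y_n\in\mathbb R^C$, and a vector $h$ with $h\cdot\bar a_j>0$ for all $j$. Each path $k$ has pairwise disjoint groups $G_{k1},\dots,G_{kn}\subset[m]$ and amplitudes $\lambda_{kj}>0$ such that*
$$\sum_{j\in G_{ki}}\lambda_{kj}\bar a_j=y_i\qquad(i\in[n]).$$
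*The set of columns unused by path $k$ is denoted by $U_k$. Every column must be used by some path.*

**Definition 4.** *(Rigidity). A flex consists of vectors $\delta a_j$ with $h\cdot\delta a_j=0$, real numbers $\delta\lambda_{kj}$ for $j\notin U_k$, and numbers $\nu_{kij}\ge0$ for $j\in U_k$, such that for all $k,i$,*
$$\sum_{j\in G_{ki}}\big(\lambda_{kj}\,\delta a_j+\delta\lambda_{kj}\,\bar a_j\big)+\Xi_{ki}=0,\qquad \Xi_{ki}=\sum_{j\in U_k}\nu_{kij}\bar a_j. \tag{2}$$
*The system is rigid if its only flex is zero.*

A rigid system yields a spurious valley of width $m$ on about $n$ samples. The difficulty is to make $m/n$ large while all paths have the same targets.

## 3 Theoretical Analysis

Throughout this section $N\ge200$ and $d_N=\lceil\log_2N\rceil$. The first result uses a nondegeneracy condition on the activation.

**Assumption 1.** *The function $\sigma$ is real analytic on $\mathbb R$. Moreover, $p_0\sigma+p_1\sigma'+p_2\sigma''$ is not a polynomial whenever $p_0,p_1,p_2$ are polynomials, not all zero, with $\deg p_i\le i$.*

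Lemma 2 verifies this for sigmoid, tanh, softplus, SiLU and GELU.

**Theorem 1.** *Under Assumption 1, for all $K\ge2$ and $C\ge1$,*
$$K(N-12d_N-1)<m_\sigma(N,K,C)\le KN. \tag{3}$$
*At the width on the left, some data set has a non-global local minimum with positive definite Hessian at which all $K$ paths compute the same function.*

**Theorem 2.** *Let $\sigma$ be ReLU, let $K,C\ge1$, and put $T=\min\{K,C^2,N^2\}$. Then*
$$2^{-21}NT\le m_\sigma(N,K,C)\le6NT. \tag{4}$$
*In addition,*
$$KC\left\lfloor\frac{N-2d_N-1}{K+C-1}\right\rfloor<m_\sigma(N,K,C)\le\min\{KN,\ (C+1)^2N+C+1\}. \tag{5}$$

*Proof.* The two theorems are proved in Appendices C and D. □

The constants in (4) are not optimized. When $K\le C$ and $N$ is large compared with $C$, the bounds in (5) are within a factor of two.

## 4 Consequences

### 4.1 Main Comparison

Table 1 lists the resulting widths. The output dimensions 10 and 100 are those of the CIFAR tasks in [1].

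Table 1: Critical width as $N\to\infty$, with lower-order terms omitted.

| Setting | Critical width |
|---|---|
| One path, any continuous activation [3] | at most $N$ |
| $K\ge2$ paths, Assumption 1 | $KN$ |
| Two ReLU paths, $C=10$ | between $1.81N$ and $2N$ |
| Two ReLU paths, $C=100$ | between $1.98N$ and $2N$ |
| $K\le C^2$ ReLU paths | $\Theta(KN)$ |
| $K\ge C^2$ ReLU paths | $\Theta(C^2N)$ |

### 4.2 Agreement and Reliability

At the minimum in Theorem 1, no comparison of predictions can distinguish the paths, even on unseen inputs. Their agreement therefore does not certify optimality. The width there is at least $N$, so a single network of that width has no spurious valley on the same data. The trap is created by sharing the projection.

Since the Hessian is positive definite, gradient descent with a sufficiently small step converges to this minimum from an open set of initial points. By the implicit function theorem and continuity, a nearby non-global minimum survives every sufficiently small perturbation of the data.

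## 5 Conclusion

We determined how much width is needed to remove spurious valleys when several paths share a projection. Each smooth path costs asymptotically another $N$ neurons. ReLU paths cost the same order until there are about $C^2$ of them, after which the order stops growing. These are worst-case results for one-layer paths and the squared loss. Typical data, deep paths and the full federated dynamics remain to be studied.

# A Related Work

The closest results concern a single network. Venturi et al. [3] exclude spurious valleys at width $N$, and related results on valleys, basins and connected sublevel sets hold for deep networks [4, 5, 6]. Sharifnassab et al. [7] show that this width is nearly necessary for ReLU, by constructing traps with $N\ge m+2d-2$. Li et al. [6] construct bad basins below width $N$ for suitably chosen activations. Non-global local minima can exist at larger widths [8], but they cannot be strict there [6]. Our valleys occur at widths that exceed $N$ by an unbounded factor.

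Changes of architecture can add or remove traps. A sparse last layer can create valleys [9], while a skip connection can remove spurious minima [10]. The branches in [11] are combined into one prediction, which reduces a duality gap. In (1), each path must fit the labels separately. Heads in federated regression are studied in [12] with unconstrained features. We know of no earlier width threshold for paths that share a projection.

Several ingredients of our proofs are borrowed. Lemma 1 is the argument of [3], applied to stacked features. Choosing labels to prescribe derivatives of the loss follows [6, 8], and multiplying minima by placing samples on coordinate axes follows [13]. Lemma 4(a) is the usual sparsification argument for homogeneous networks [14]. Our use of Helly's theorem follows the proof of the centerpoint theorem [15]. First-order rigidity with inequality constraints comes from tensegrity theory [16] and was applied to nonnegative factorizations in [17].

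# B Discussions

**Resetting the paths** FedMP periodically replaces the local path by the global one. If all paths have identical parameters and $m\ge N$, the resulting point lies in no spurious valley of (1). Indeed, the paths can be moved together using Lemma 1 with $K=1$, and tying them does not change the global infimum. Equality of parameters thus restores the single-path guarantee, whereas Theorem 1 shows that equality of functions does not.

**Which layer is shared** Suppose the hidden layer is shared and each path has its own projection. This is one network with $KC$ outputs, so width $N$ suffices for every $K$ [3]. The cost found here is specific to sharing the output side.

# C Proof of Theorem 1

We call a continuous motion of the parameters *neutral* if it keeps every output $O_k$ fixed.

**Lemma 1.** *For any continuous $\sigma$, there is no spurious valley when $m\ge KN$.*

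*Proof.* Let $v_j=(s(\omega_{1j}),\dots,s(\omega_{Kj}))\in\mathbb R^{KN}$, and let $W$ be the span of all vectors of this form, over all parameters.

If $v_1,\dots,v_m$ do not span $W$, they are dependent, say $v_j=\sum_{l\ne j}c_lv_l$. Replacing $a_j$ by $(1-\tau)a_j$ and each other $a_l$ by $a_l+\tau c_la_j$, for $\tau\in[0,1]$, is neutral. Once $a_j=0$, we can neutrally move $v_j$ outside the span of the others. This increases the rank, so after finitely many steps the $v_j$ span $W$.

Suppose we started in $\{\mathcal L<c\}$. The outputs of any other point of this set can now be reproduced by changing only the projection. Since $\mathcal L$ is convex in the projection, the segment to that projection stays in $\{\mathcal L<c\}$. Hence the infimum over every component is the global infimum. □

**Lemma 2.** *Sigmoid, tanh, softplus, SiLU and GELU satisfy Assumption 1.*

*Proof.* All five are real analytic. Suppose that $p_0\sigma+p_1\sigma'+p_2\sigma''$ is a polynomial.

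For the first four, $\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles. Differentiation shows that
$$(p_0+p_1')\sigma'+(p_1+p_2')\sigma''+p_2\sigma'''$$
is a polynomial. At each pole, $\sigma'''$ has a pole of higher order than $\sigma'$ and $\sigma''$, so $p_2$ must vanish there. Hence $p_2=0$. The same argument then gives $p_1=0$ and $p_0=0$.

For GELU, $\sigma(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function. The combination equals
$$(p_0z+p_1)\Phi+\big(zp_1+(2-z^2)p_2\big)\Phi'.$$
It tends to zero as $z\to-\infty$, so it is the zero polynomial. Letting $z\to+\infty$ gives $p_1=-p_0z$, and hence $(2-z^2)p_2=p_0z^2$. Taking $z=\sqrt2$ gives $p_0=0$, and then $p_1=p_2=0$. □

**Lemma 3.** *Under Assumption 1, there are $t\in(0,1)$, distinct nonzero numbers $\xi_1,\dots,\xi_{12}$, and coefficients $r_1,\dots,r_{12}$ such that*
$$\varphi(w,b)=\sum_{i=1}^{12}r_i\,\sigma(w\xi_i+b)$$
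*has value zero, gradient zero and Hessian $I_2$ at both $(1,0)$ and $(t,0)$.*

*Proof.* The space $E=\operatorname{span}\{\sigma,\sigma',z\sigma',\sigma'',z\sigma'',z^2\sigma''\}$ has dimension six and contains no nonzero polynomial. Gaussian elimination on Taylor series gives a basis $f_1,\dots,f_6$ with $f_l(z)=z^{n_l}+O(z^{n_l+1})$ and distinct exponents $n_l$.

The twelve functions $f_l(z)$ and $z^{n_l}$ are linearly independent. Choose twelve nonzero points $\xi_i$ at which their evaluation matrix is nonsingular. As $t\to0$, we have $t^{-n_l}f_l(tz)\to z^{n_l}$. Thus the evaluation matrix of the functions $f_l(z)$ and $f_l(tz)$ is also nonsingular for small $t>0$.

For $w\neq0$, the six derivatives of order at most two of $\sigma(w\xi+b)$ at $(w,0)$, viewed as functions of $\xi$, form a basis of $\{f(w\,\cdot):f\in E\}$. The linear map from $(r_i)$ to the derivatives of order at most two of $\varphi$ at the two points is therefore invertible. □

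**Proof of Theorem 1.** The upper bound is Lemma 1. For the lower bound, put $d=d_N$ and $n=N-12d-1$. Since $N\ge200$, we have $n\ge N/2$.

*The inputs.* Choose distinct vectors $w_0,\dots,w_n\in\{t,1\}^d\setminus\{(t,\dots,t)\}$, which is possible because $n+1\le2^d-1$. Their coordinates are positive and have maximum 1, so no two are parallel.

The functions $x\mapsto\sigma(w_\alpha\cdot x)$ are linearly independent. To see this, take a linear relation and fix $\alpha$. For each $\alpha'\ne\alpha$, differentiate in a direction orthogonal to $w_{\alpha'}$ but not to $w_\alpha$. Only a multiple of $\sigma^{(n)}(w_\alpha\cdot x)$ remains. Since $\sigma$ is not a polynomial, the coefficient of index $\alpha$ is zero.

We can therefore choose $n+1$ inputs at which these functions have a nonsingular evaluation matrix. Add the $12d$ inputs $\xi_ie_l$, for $i\in[12]$ and $l\in[d]$. There are now $N$ inputs, and the vectors $s_\alpha=s(w_\alpha,0)$ are linearly independent.

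Let $r\in\mathbb R^N$ have entry $r_i$ at each added input $\xi_ie_l$, and entry zero at the first $n+1$ inputs. Then
$$f(w,b):=r\cdot s(w,b)=\sum_{l=1}^d\varphi(w\cdot e_l,\,b).$$
At each $(w_\alpha,0)$, this function has value zero, gradient zero and Hessian $H=\operatorname{diag}(1,\dots,1,d)$.

*The point.* Index the $m=Kn$ columns by pairs $(k,\alpha)\in[K]\times[n]$, and set all of them equal to $e_1\in\mathbb R^C$. Path $k$ gives neuron $(k,\alpha)$ the parameter $(w_\alpha,0)$, and gives all its other neurons the parameter $(w_0,0)$. Call this point $\bar\theta$. All paths compute the same function, and their common output is
$$\bar O=e_1\Big(\sum_{\alpha=1}^ns_\alpha+(K-1)n\,s_0\Big)^\top .$$
Define the labels by $Y=\bar O-e_1r^\top$.

*Local minimality.* Since $r\cdot s_\alpha=0$ for all $\alpha$, expanding the squares gives the exact identity
$$\mathcal L(\theta)-\mathcal L(\bar\theta)=\sum_k\gamma_k\Big[\sum_j(e_1\cdot a_j)f(\omega_{kj})+\tfrac12\|O_k-\bar O\|_F^2\Big]. \tag{6}$$
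The gradient at $\bar\theta$ is therefore zero, and the Hessian is the quadratic form
$$\sum_k\gamma_k\Big[\sum_j\delta\omega_{kj}^\top H\,\delta\omega_{kj}+\|\delta O_k\|_F^2\Big],$$
where $\delta O_k$ is the first variation of $O_k$. This form is nonnegative. If it vanishes, then all $\delta\omega_{kj}$ vanish, and for every $k$,
$$0=\delta O_k=\sum_{\alpha=1}^n\delta a_{(k,\alpha)}s_\alpha^\top+\Big(\sum_{k'\ne k}\sum_{\alpha=1}^n\delta a_{(k',\alpha)}\Big)s_0^\top .$$
Independence of the $s_\alpha$ gives $\delta a_{(k,\alpha)}=0$ for all $k,\alpha$. The Hessian is positive definite.

*Non-optimality.* Copy path 1 into every path, which does not change the outputs. At least two neurons now have the parameter $(w_0,0)$ in every path. Transfer the column of one of them to the other. Give the freed neuron, in all paths, a parameter $\omega$ with $f(\omega)>0$, and give it the column $-\varepsilon e_1$. By (6), the loss changes by $-\varepsilon f(\omega)\sum_k\gamma_k+O(\varepsilon^2)$. This is negative for small $\varepsilon>0$.

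Thus $\bar\theta$ is a strict non-global local minimum. For $c$ slightly above $\mathcal L(\bar\theta)$, its component of $\{\mathcal L<c\}$ lies in a small ball on which $\mathcal L\ge\mathcal L(\bar\theta)$. That component is a spurious valley. □

# D Proof of Theorem 2

In this appendix $\sigma$ is ReLU, so $s(\tau\omega)=\tau s(\omega)$ for $\tau\ge0$.

## D.1 Upper Bound

Put $D=NC$. Neuron $j$ is *idle* in path $k$ if $\omega_{kj}=0$. For $P\subset[m]$, let $\operatorname{cone}(P)$ be the set of nonnegative combinations of the columns $a_j$, $j\in P$.

**Lemma 4.** *Let $P\subset[m]$.*

*(a) For each path $k$, there is a neutral motion of the parameters $\omega_{kj}$, $j\in P$, after which at most $D$ of them are not idle.*

*(b) Suppose that $v\in\operatorname{cone}(P\setminus Z)$ for every $Z$ with $|Z|\le D$. For any $l\notin P$, a neutral motion changes $a_l$ to $a_l-v$ and keeps all other columns fixed.*

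*Proof.* (a) If more than $D$ of these neurons are not idle, their contributions satisfy a nontrivial relation $\sum_jc_ja_js(\omega_{kj})^\top=0$ in $\mathbb R^{C\times N}$. Normalize it so that $\max_jc_j=1$. Multiplying each $\omega_{kj}$ by $1-\tau c_j$, for $\tau\in[0,1]$, is neutral and makes another neuron idle. Repeat this step as needed.

(b) Apply (a) to every path. For each $k$, write $v=\sum_jc_{kj}a_j$ with $c_{kj}\ge0$, where $j$ ranges over the neurons of $P$ that are idle in path $k$. For $\tau\in[0,1]$, replace $a_l$ by $a_l-\tau v$ and set these neurons to $\omega_{kj}=\tau c_{kj}\omega_{kl}$. The two changes in $O_k$ are $-\tau v\,s(\omega_{kl})^\top$ and $\tau v\,s(\omega_{kl})^\top$, which cancel. □

**Lemma 5.** *There is no spurious valley when $m\ge(C+1)^2N+C+1$, for any $K$.*

*Proof.* A component of $\{\mathcal L<c\}$ is open, so it contains a point at which any $C$ columns are linearly independent. Start there. The width allows us to choose disjoint sets $J,I,F\subset[m]$ with
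$$|J|=(C+1)D+C,\qquad|I|=D+1,\qquad|F|=N .$$

Helly's theorem [15] states that finitely many convex sets in $\mathbb R^C$ have a common point if every subfamily of at most $C+1$ sets has one. Apply it to the interiors of the cones $\operatorname{cone}(J\setminus Z)$, $|Z|\le D$. Removing $C+1$ such sets $Z$ leaves at least $C$ independent columns, and their cone has nonempty interior. Hence
$$Q=\bigcap_{|Z|\le D}\operatorname{int}\operatorname{cone}(J\setminus Z)$$
is nonempty. It is also open and invariant under positive scaling.

Fix $u\in Q$. For $l\in I$, choose $t>0$ so large that $tu-a_l\in Q$. Lemma 4(b), with $P=J$ and $v=tu$, replaces $a_l$ by $a_l-tu$. After doing this for each $l\in I$, we have $-a_l\in Q$ for all $l\in I$.

Now let $|Z|\le D$ and pick $l\in I\setminus Z$. Any $v\in\mathbb R^C$ equals $(v-ta_l)+ta_l$, and $v-ta_l\in Q$ for large $t$. Therefore
$$\operatorname{cone}\big((I\cup J)\setminus Z\big)=\mathbb R^C .$$
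By Lemma 4(b) with $P=I\cup J$, we can neutrally move every column in $F$ to zero.

The neurons in $F$ can now move freely. Give them the same parameters in all paths, chosen so that their $N$ feature vectors span $\operatorname{span}\{s(\omega):\omega\in\mathbb R^{d+1}\}$.

Finally, take any $\theta'$ with $\mathcal L(\theta')<c$, and let $O$ be the output of its best path. A projection supported on $F$ makes every path output $O$, with total loss at most $\mathcal L(\theta')$. By convexity, the segment to this projection stays in $\{\mathcal L<c\}$. The infimum over the component is therefore the global infimum. □

## D.2 From Rigid Systems to Valleys

**Lemma 6.** *A rigid assignment system with $K$ paths, $m$ columns and $n\le N-2d_N-1$ targets gives a spurious valley of width $m$ on at most $N$ samples.*

*Proof.* Put $d=d_N$, and scale $h$ so that $\|h\|^2>\sum_{i=1}^n\|y_i\|^2$.

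*The data.* Choose distinct inputs $x_0,\dots,x_n\in\{\pm1\}^d$. Give $x_0$ the label $-h$, and give $x_i$ the label $y_i$ for $i\ge1$. Add the $2d$ *guard* inputs $\pm(d-1)e_l$, with label zero.

The midpoint of two distinct cube vertices has $\ell_1$ norm at most $d-1$, so it lies in the convex hull of the guards. An affine function that is nonpositive at all guards cannot be positive at both vertices. Thus
$$\text{a feature vector that vanishes at all guards is nonzero at no more than one }x_i. \tag{7}$$

*The point.* Let $\bar\theta$ have the columns $\bar a_j$. Set $\omega_{kj}=\lambda_{kj}(x_i,1-d)$ for $j\in G_{ki}$, and $\omega_{kj}=0$ for $j\in U_k$. In the first case the feature equals $\lambda_{kj}$ at $x_i$ and zero at every other input. Every sample except $x_0$ is fitted, so the loss is
$$L_0=\tfrac12\|h\|^2\sum_k\gamma_k .$$
This is not the global infimum. By our scaling of $h$, fitting only $x_0$ with one neuron gives a smaller loss.

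*Removing the scaling symmetry.* The set $S$ of all feature vectors is a finite union of linear images of polyhedral cones, so it is closed. Let $M$ be the closed set of tuples $(p_j,t_{kj})$ with $h\cdot p_j=h\cdot\bar a_j$ and $t_{kj}\in S$. Define $\tilde{\mathcal L}$ on $M$ by (1), with outputs $\sum_jp_jt_{kj}^\top$. When all $h\cdot a_j>0$, put
$$\pi(\theta)=\Big(\frac{h\cdot\bar a_j}{h\cdot a_j}\,a_j,\ \frac{h\cdot a_j}{h\cdot\bar a_j}\,s(\omega_{kj})\Big)_{k,j}\in M .$$
Then $\mathcal L=\tilde{\mathcal L}\circ\pi$.

On $M$, the output $o$ of any path at $x_0$ satisfies $h\cdot o\ge0$, so $\|o+h\|^2\ge\|h\|^2$. Hence $\tilde{\mathcal L}\ge L_0$. Equality forces output zero at $x_0$ and an exact fit of all other samples. Taking inner products with $h$, we see that every $t_{kj}$ then vanishes at $x_0$ and at the guards.

*Isolation.* Suppose that points of $M$ with loss $L_0$, different from $\pi(\bar\theta)$, converge to $\pi(\bar\theta)$. For $j\in G_{ki}$, the entry $t_{kj}(x_i)$ is eventually positive. By (7), it is the only nonzero entry of $t_{kj}$. The fit at $x_i$ therefore reads
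$$\sum_{j\in G_{ki}}t_{kj}(x_i)\,p_j+\sum_{j\in U_k}t_{kj}(x_i)\,p_j=y_i .$$
Subtract the same equation at $\pi(\bar\theta)$ and divide by the distance to $\pi(\bar\theta)$. Along a subsequence, the normalized differences converge to a unit vector, and the products of two differences disappear. The limit is a nonzero flex, contrary to rigidity.

By compactness, there are thus $0<\varepsilon<\min\lambda_{kj}$ and $\eta>0$ such that $\tilde{\mathcal L}\ge L_0+\eta$ at all points of $M$ at distance $\varepsilon$ from $\pi(\bar\theta)$.

*The valley.* Let $\mathcal O$ be the open set of $\theta$ with all $h\cdot a_j>0$ and $\|\pi(\theta)-\pi(\bar\theta)\|<\varepsilon$. Every $j$ belongs to some $G_{ki}$. On the closure of $\mathcal O$, we then have
$$(h\cdot a_j)\,s(\omega_{kj})(x_i)\ge(h\cdot\bar a_j)(\lambda_{kj}-\varepsilon)>0,$$
so $h\cdot a_j>0$ there as well. Every boundary point of $\mathcal O$ therefore satisfies $\|\pi(\theta)-\pi(\bar\theta)\|=\varepsilon$ and has loss at least $L_0+\eta$. The component of $\{\mathcal L<L_0+\eta\}$ containing $\bar\theta$ lies in $\mathcal O$, where $\mathcal L\ge L_0$. It is a spurious valley. □

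## D.3 Construction of Rigid Systems

Two operations preserve rigidity. The first is repeating a path, which only repeats its equations. The second is taking the disjoint union of several copies of a system, with path $k$ acting identically in each copy. In (2), the unused columns of the other copies equal unused columns of the given copy. Summing their coefficients gives a flex of that copy. This flex is zero, and nonnegativity forces each coefficient to be zero.

**Lemma 7.** *There is a rigid system in $\mathbb R^C$ with $K$ paths, $KC$ columns and $K+C-1$ targets.*

*Proof.* Let $h=e_1+\dots+e_C$. Take $K$ blocks of columns, each consisting of $e_1,\dots,e_C$. The targets are $e_1,\dots,e_C$ and $K-1$ copies of $h$. Path $k$ uses the columns of block $k$ as singleton groups for the first $C$ targets, and uses each other block for one copy of $h$. All amplitudes are 1, and no column is unused.

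Every column is a singleton group in some path. There, (2) gives $\delta a_j\in\mathbb R\bar a_j$, and $h\cdot\delta a_j=0$ gives $\delta a_j=0$. The columns in each group are independent, so all $\delta\lambda_{kj}$ vanish too. □

In Lemma 7 the ratio of columns to targets is at most $C$. The next construction raises it to order $C^2$.

**Lemma 8.** *Let $q\ge3$ and $C\ge10q-4$. There is a rigid system in $\mathbb R^C$ with $q(q-1)$ paths, at least $q^3$ columns and at most $32q$ targets.*

*Proof.* Consider the complete bipartite graph with left vertices $A=\mathbb Z_q$ and right vertices $B=\{1,\dots,q-1\}$. Let $V$ be their disjoint union. Choose $1+5|V|=10q-4$ distinct coordinate vectors and name them
$$g,\qquad u_v\ \ (v\in V),\qquad z_v^t\ \ (v\in V,\ t\in[4]).$$
Let $h$ have coordinate 1 at $g$ and at each $u_v$, and coordinate $q$ at each $z_v^t$.

*The columns.* Put $n_1=n_2=1$ and $n_3=n_4=q-2$. Let $\kappa_{tv}=n_t$ for $v\in A$, and $\kappa_{tv}=1$ for $v\in B$. There are two kinds of columns.

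- For each edge $(p,b)\in A\times B$, take $q-2$ copies of the *edge column* $u_p+u_b+g$.
- Take $q-1$ *kits* of *switch columns*, indexed by $B$. For each pair $(t,v)$, a kit contains an *off column* $z_v^t$, an *on column* $z_v^t-\kappa_{tv}u_v$, and a *filler* $u_v$.

Each column has positive inner product with $h$. The number of columns is
$$q(q-1)(q-2)+12(2q-1)(q-1)\ge q^3 .$$

*The targets.* For each $t\in[4]$, take $q-2$ copies of each of
$$Y_t=\sum_{v\in V}z_v^t+n_tg,\qquad Y_t'=\sum_{v\in V}(z_v^t+u_v).$$
Also take each of the $12(2q-1)$ vectors of one kit as a target. The total is $32q-28$.

*The paths.* Index the paths by $(p,b)\in A\times B$, and put $p'=p+b\bmod q$, so that $p'\ne p$. Partition the edges at $p$ and $p'$ into four stars:
$$E_1=\{(p,b)\},\quad E_2=\{(p',b)\},\quad E_3=\{(p,b'):b'\ne b\},\quad E_4=\{(p',b'):b'\ne b\}.$$
The star $E_t$ has $n_t$ edges, and every vertex $v$ that it touches has degree $\kappa_{tv}$ in it.

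Path $(p,b)$ uses kit $b$ as singleton groups for the kit targets. It matches each of the other $q-2$ kits with one copy of the edge columns and one copy of the eight targets $Y_t,Y_t'$. Within each such match, the groups are as follows.

- The group for $Y_t$ contains the edge columns of $E_t$. For each $v$, it also contains the on column of $(t,v)$ if $E_t$ touches $v$, and the off column otherwise. All amplitudes are 1. The $u_v$ terms cancel, so the sum is $Y_t$.
- The group for $Y_t'$ contains the two remaining columns of $(t,v)$, for each $v$. The remaining on or off column has amplitude 1. The filler has amplitude $1+\kappa_{tv}$ or 1, respectively. Each pair sums to $z_v^t+u_v$.

This defines an assignment system. The unused columns of path $(p,b)$ are exactly the edge columns whose left endpoint is neither $p$ nor $p'$.

*Rigidity.* Consider a flex. For $r\in A$, write $[x]_r$ for the $u_r$ coordinate of a vector $x$. Every term $\Xi$ in (2) that belongs to path $(p,b)$ satisfies
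$$[\Xi]_r\ge0\ \text{ for all }r\in A,\qquad[\Xi]_p=[\Xi]_{p'}=0 . \tag{8}$$
It has no $z$ coordinates. If all $[\Xi]_r$ vanish, then all its coefficients $\nu$ vanish.

*Step 1: switch columns do not move.* Let $j$ be a column of kit $b$ at vertex $v$. It is a singleton group in each path $(p,b)$, where (2) reads
$$\delta a_j+\delta\lambda\,\bar a_j+\Xi=0 .$$
For $r\in A\setminus\{v\}$, this gives $[\delta a_j]_r=-[\Xi]_r$. Using path $(r,b)$ and (8), we get $[\delta a_j]_r=0$.

Now use path $(v,b)$ if $v\in A$, and any path $(p,b)$ otherwise. In this path all $[\Xi]_r$ vanish, so $\Xi=0$. Thus $\delta a_j\in\mathbb R\bar a_j$, and $h\cdot\delta a_j=0$ gives $\delta a_j=0$.

*Step 2: a sign condition for edge columns.* Let $j$ be a copy of the edge $(p,b)$. It is the only edge column in a group for $Y_2$ in path $(p-b,b)$. By Step 1, no term of that equation other than $\delta a_j$ can have a $z_v^1$ coordinate. Hence $\delta a_j$ has none.

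Column $j$ is also the only edge column in a group for $Y_1$ in path $(p,b)$. The $z_v^1$ coordinates of this equation now show that $\delta\lambda=0$ for its switch columns. What remains is
$$\delta a_j+\delta\lambda\,\bar a_j+\Xi=0,\qquad[\Xi]_p=0 . \tag{9}$$
In particular, $[\delta a_j]_r=-[\Xi]_r\le0$ for every $r\in A\setminus\{p\}$.

*Step 3: edge columns do not move.* Keep $j$ as in Step 2 and fix $r\ne p$. Consider the path $(p,r-p)$, for which $p'=r$. In this path, $j$ belongs to a group for $Y_1$ or $Y_3$. All edges of that group have left endpoint $p$, and its switch column at $r$ is the off column. So every column of the group has zero $u_r$ coordinate. By (8) and Step 1, the $u_r$ coordinate of (2) becomes
$$\sum_{j'\text{ an edge column of the group}}[\delta a_{j'}]_r=0 .$$
Every summand is nonpositive by Step 2, so $[\delta a_j]_r=0$. This holds for all $r\ne p$, and hence $\Xi=0$ in (9). As before, $\delta a_j=0$.

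*Step 4: amplitudes do not change.* All $\delta a_j$ now vanish. In a group consisting of switch columns, the $g$ coordinate of (2) gives $\nu=0$. The columns of such a group are independent, so $\delta\lambda=0$.

In a group for $Y_t$, the $z_v^t$ coordinates give $\delta\lambda=0$ for the switch columns. The $u_r$ coordinates with $r\in A\setminus\{p,p'\}$ then give $\nu=0$. The edge columns of a star are independent, so the remaining $\delta\lambda$ vanish. The flex is zero. □

## D.4 Completion of the Proof

**Proof of Theorem 2.** Lemmas 1 and 5 give the upper bound in (5). Put $\bar n=N-2d_N-1$, so that $\bar n\ge N/2$. Applying Lemma 6 to $\lfloor\bar n/(K+C-1)\rfloor$ copies of the system in Lemma 7 gives the lower bound in (5). If this number of copies is zero, that bound is trivial.

Since $(C+1)^2N+C+1\le6C^2N$, the upper bound in (4) follows when $C\le N$. If $C>N$, choose an $N$-dimensional subspace of $\mathbb R^C$ that contains the labels. Shrinking the components of all columns orthogonal to it, by a common factor down to zero, does not increase the loss. So every component of $\{\mathcal L<c\}$ contains a point whose columns lie in this subspace, and restricting to such points preserves the global infimum. The restricted problem has $N$ outputs, and Lemma 5 applies with $C$ replaced by $N$.

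For the lower bound in (4), let $q=\lfloor\sqrt T/64\rfloor$. Suppose first that $q\ge3$. Then $q(q-1)\le K$, $10q-4\le C$ and $32q\le\bar n$. Take the system of Lemma 8, repeat paths until there are $K$, and form the union of
$$\Big\lfloor\frac{\bar n}{32q}\Big\rfloor\ge\frac N{128q}$$
copies. Since $q\ge\sqrt T/128$, Lemma 6 gives a spurious valley at a width of at least
$$\frac{Nq^2}{128}\ge2^{-21}NT .$$

If $q\le2$, then $T<192^2$. The system with one column $e_1$, one target $e_1$ and $K$ identical paths is rigid. Taking $\bar n$ copies gives a spurious valley of width $\bar n\ge N/2\ge2^{-21}NT$. □
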